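# FAST ON-LINE EVALUATION OF CONSTRAINED LINEAR-QUADRATIC CONTROL WITH A DUALITY-GAP INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line evaluation of the piecewise affine feedback law that solves a constrained finite-time optimal control problem with strictly convex quadratic cost and a bounded, full-dimensional set of feasible states. The descriptor function method of Baotić, Borrelli, Bemporad, and Morari needs little storage, but its worst-case time bound is at least linear in the number $N_{\mathcal P}$ of regions. We show that, in any fixed state dimension $n$, every feasible state with $b$-bit coordinates can be located exactly in $O(b)$ operations using $O(b^{n+1}N_{\mathcal S})$ words. Here $N_{\mathcal S}$ is the number of simplices in a triangulation of the regions. No nondegeneracy, convex lifting, or bound on the conditioning is needed. If the partition is facet-to-facet with at most $p$ facets per region, storage of the same order as in the descriptor method suffices for $O(p^{\lfloor n/2\rfloor+1}b^{n+1})$ operations on $b$-bit states, and for $O(p\sqrt{N_{\mathcal P}\log N_{\mathcal P}})$ operations on arbitrary real states. The bounds for $b$-bit states hide a factor $2^{O(n^2)}$, and their off-line construction is not optimized.

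**Key words.** constrained finite-time optimal control, multiparametric quadratic programming, point location, Macbeath regions

**AMS subject classifications.** 49N10, 93C55, 90C20, 90C31, 68U05

## 1. Introduction

The constrained finite-time optimal control (CFTOC) problem for a linear system with quadratic cost can be solved off-line for all initial states [5]. The result is a piecewise affine (PWA) law on $N_{\mathcal P}$ polyhedral regions of $\mathbb R^n$, with $N_{\mathcal H}$ facets in total. A receding horizon controller must find a region containing the measured state at every sampling instant. The worst-case duration of this search limits the sampling rate.

Baotić, Borrelli, Bemporad, and Morari [3] showed that the regions themselves need not be stored. By their Theorem 3, a region can be recognized by comparing one scalar affine function with those of its neighbors. For facet-to-facet partitions, this *descriptor function* method stores $(n+1)N_{\mathcal P}$ real numbers and at most $N_{\mathcal H}$ integers. It takes at most $(2n-1)N_{\mathcal P}+N_{\mathcal H}$ operations.

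Other approaches use search trees [23], bounding boxes [8], hash tables [4], walks from seed points [25], or primal-dual tests [16]. Logarithmic time can be guaranteed with $O(N_{\mathcal H}^n)$ storage by searching the arrangement of all facet hyperplanes [6]; see [18] for a recent use of arrangements in parametric programming. For convex subdivisions with $n\le3$, near-linear storage permits polylogarithmic time [21].

If the regions are the linearity domains of a convex function, one can also use approximate nearest neighbor search [15], or exact ray shooting with near-linear storage and time roughly $N_{\mathcal P}^{1-1/\lceil n/2\rceil}$ [17]. Such a *convex lifting* [20] need not exist when the cost is quadratic. For $n\ge4$ we know of no published method that guarantees both near-linear storage and polylogarithmic time for quadratic costs, even on states of bounded word length.

Our main result, Theorem 2, is a trade-off between storage and time for states with $b$-bit coordinates. Let the feasible set be a full-dimensional polytope, let $n$ be fixed, and let the regions be triangulated with $N_{\mathcal S}$ simplices in total.

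At one end of the trade-off, $O(b)$ operations and $O(b^{n+1}N_{\mathcal S})$ words suffice for every strictly convex quadratic problem. For $b=O(\log N_{\mathcal S})$, this is logarithmic time with storage near-linear in $N_{\mathcal S}$. At the other end, we add only $O(N_{\mathcal P})$ words to the data of [3]. For facet-to-facet partitions, the time is then bounded in terms of $b$ and the largest number of facets of a region, however many regions there are. For arbitrary real states we prove a weaker, square-root bound in which no precision parameter appears (Theorem 1).

The search structure is modeled on the hierarchies of Macbeath regions that Arya, da Fonseca, and Mount [2] and Abdelkader and Mount [1] use for approximate membership in a convex body. A quadratic program does not come with a convex body whose faces are its regions. The main new ingredient is a substitute built from the duality gap. We measure the resulting neighborhoods by counting lattice points, which makes the search exact and independent of the conditioning.

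Several other ideas are borrowed. Our covering of a simplex follows Hayes and Larman [14], and a related count by flags appears in Hilbert geometry [24]. The fact that a linear form has few scales on small integer vectors is in the spirit of Frank and Tardos [12]. Theorem 1 adapts the sample-and-walk technique of [19, 7].

Our concern is worst-case on-line complexity. The constants in Theorem 2 are large, and we claim no practical advantage over existing search methods or on-line solvers.

Section 2 recalls the control problem, its solution, and descriptor functions. Section 3 presents the algorithms and their complexity. Section 4 gives a small problem that our results cover and that has no convex lifting.

## 2. The CFTOC problem and its PWA solution

We write $\mathbf 1$ for the all-ones vector, $[z,x]$ for a segment, and $\nu(\mathcal D)=|\mathcal D\cap\mathbb Z^n|$. A set $\mathcal D$ is *symmetric* if $\mathcal D=-\mathcal D$. As in [3], we count exact arithmetic operations and comparisons, and we assume that the measured state is feasible. A table look-up is one operation, and a *word* holds one number or pointer. The feedback gains are not included in storage counts.

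### 2.1. Problem formulation

Consider the system $x_{k+1}=Ax_k+Bu_k$ with polyhedral constraints on states and inputs and a quadratic cost over a finite horizon. Eliminating the predicted states [5] gives a problem of the form

$$
\min_U\ \tfrac12U^\top HU+(c+F^\top x)^\top U\qquad\text{s.t.}\quad GU\le W+Sx, \tag{1}
$$

where $x=x_0\in\mathbb R^n$. Bounds on $x$ can be included as constraints whose row of $G$ is zero. Let $\mathcal X_f$ be the set of states for which (1) is feasible. The following is assumed throughout.

**Assumption 1.** The set $\mathcal X_f$ is a full-dimensional polytope. Either $H=H^\top\succ0$, or $H=0$, $F=0$, and (1) has a unique optimizer for every $x\in\mathcal X_f$.

The second alternative covers linear costs with unique optimizers. In both cases the optimizer $U^*(x)$ is characterized by

$$
HU+c+F^\top x+G^\top\lambda=0,\quad s=W+Sx-GU\ge0,\quad\lambda\ge0,\quad s^\top\lambda=0. \tag{2}
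$$

### 2.2. Critical regions

A solution of (2) has *pattern* $\mathcal A$ if $s$ vanishes on the index set $\mathcal A$ and $\lambda$ vanishes outside it. Let $\mathcal P(\mathcal A)$ be the set of states that admit such a solution. The *critical regions* $\mathcal P_i=\mathcal P(\mathcal A_i)$, $i=1,\dots,N_{\mathcal P}$, are the full-dimensional sets of this form for which $\mathcal A_i$ is the set of constraints active at the optimizer of some state. We assume $N_{\mathcal P}\ge2$. The next lemma is standard; its proof shows that degeneracy is allowed.

**Lemma 1.** *The critical regions are polytopes with disjoint interiors and union $\mathcal X_f$. The optimizer is affine on $\mathcal P_i$, and its active set is $\mathcal A_i$ on $\operatorname{int}\mathcal P_i$.*

*Proof.* The solutions $(x,U,s,\lambda)$ with pattern $\mathcal A$ form a polyhedron that projects onto $\mathcal P(\mathcal A)$. By uniqueness, $U^*$ preserves convex combinations on $\mathcal P(\mathcal A)$.

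A state $\bar x$ with active set $\mathcal A$ lies in $\mathcal P(\mathcal A)$. Every interior point of $\mathcal P(\mathcal A)$ is a convex combination of points of this set with positive weight on $\bar x$, so its slacks outside $\mathcal A$ are positive. This proves the last claim and the disjointness. Finally, these finitely many closed sets cover $\mathcal X_f$, and hence so do the full-dimensional ones. ∎

Let $p_i$ be the number of facets of $\mathcal P_i$, so that $N_{\mathcal H}=\sum_ip_i$. Fix a triangulation of each region, and let $N_{\mathcal S}$ be the total number of $n$-simplices. Triangulations of different regions need not match. For fixed $n$, bottom-vertex triangulations [9] achieve

$$
N_{\mathcal S}=O\Big(\sum_ip_i^{\lfloor n/2\rfloor}\Big), \tag{3}
$$

and we use them whenever a bound is stated in terms of facet numbers.

### 2.3. Descriptor functions

Two regions are *neighbors* if their intersection has dimension $n-1$. Let $\mathcal C_i$ list the neighbors of $\mathcal P_i$, and put $q=\max_i|\mathcal C_i|$. The partition is *facet-to-facet* if each facet of a region is shared with at most one neighbor. This property can fail [22]. We set $\omega=q$ if it holds and $\omega=q^2$ otherwise.

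**Definition 1** (see [3]). A *descriptor function* is a continuous function $f:\mathcal X_f\to\mathbb R$ that agrees on each $\mathcal P_i$ with an affine function $f_i$, where $\nabla f_i\ne\nabla f_j$ for all $j\in\mathcal C_i$.

For $j\in\mathcal C_i$, the zero set of $f_i-f_j$ is the hyperplane separating the two regions. Let $g_{ij}=\pm(f_i-f_j)$, with the sign that makes $g_{ij}\ge0$ on $\mathcal P_i$. The *descriptor data* are the $f_i$, the lists $\mathcal C_i$, and these signs. We use the results of [3] in the following form, which does not need the facet-to-facet property.

**Lemma 2.** *A descriptor function exists, and for every descriptor function*

$$
\mathcal P_i=\{x\in\mathcal X_f:\ g_{ij}(x)\ge0\ \text{ for all } j\in\mathcal C_i\}. \tag{4}
$$

*Proof.* The set $\mathcal A_i$ consists of the constraints whose slack vanishes identically under the affine law of $\mathcal P_i$. Different regions therefore have different laws. The laws of neighbors agree at a point, so their linear parts differ. Hence $w^\top U^*$ is a descriptor function for generic $w$.

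A facet of $\mathcal P_i$ that lies in the boundary of $\mathcal X_f$ gives an inequality valid on all of $\mathcal X_f$. Any other facet is covered by other regions, one of which meets it in dimension $n-1$. Its inequality is then one of the $g_{ij}\ge0$. ∎

## 3. On-line algorithms

The basic step is a walk along a segment, which uses only the descriptor data. We then give two ways of finding a starting region from which the walk is short.

### 3.1. Walking along a segment

Let $z$ be interior to a region and let $x\in\mathcal X_f$. To resolve degeneracy, replace $z$ by $z_\epsilon=z+(\epsilon,\epsilon^2,\dots,\epsilon^n)$, where $\epsilon>0$ is small and is treated symbolically. The *path* from $z$ to $x$ is the ordered list of regions met by the points $(z_\epsilon+\xi x)/(1+\xi)$, $\xi\ge0$. By (4), the region $\mathcal P_i$ is met on the interval

$$
\mathcal I_i=\{\xi\ge0:\ g_{ij}(z_\epsilon)+\xi g_{ij}(x)\ge0\ \text{ for all } j\in\mathcal C_i\}.
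$$

The ratios $-g_{ij}(z_\epsilon)/g_{ij}(x)$ are polynomials in $\epsilon$ of degree at most $n$ and are compared lexicographically. Thus $\mathcal I_i$ is computed in $O(nq)$ operations.

**Algorithm 1.** Start with the index $i$ of any region on the path.

1. Compute $\mathcal I_i$. If it is unbounded, return $i$.
2. List the $j\in\mathcal C_i$ for which $g_{ij}$ vanishes at the right endpoint of $\mathcal I_i$.
3. If there are several, compute their intervals and keep the one that starts at this endpoint.
4. Set $i=j$ and go to step 1.

**Lemma 3.** *Algorithm 1 follows the path and returns a region containing $x$. It spends $O(n\omega)$ operations per region. Every region on the path meets $[z,x]$.*

*Proof.* For small $\epsilon$, the point $z_\epsilon$ avoids any given finite family of proper affine subspaces. Apply this to the hyperplanes $g_{ij}=0$, and to the affine hull of $x$ and each intersection of two distinct such hyperplanes. It follows that the half-open segment $[z_\epsilon,x)$ crosses these hyperplanes transversally and one at a time. It also lies in $\operatorname{int}\mathcal X_f$.

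A small ball about a crossing point is cut into two halves, and by (4) each half lies in a single region. Hence nonempty intervals have positive length, and consecutive regions on the path are neighbors. So the next region is listed in step 2, and it is the only one listed in the facet-to-facet case. The last region contains $x$ because it is closed. The final claim follows by letting $\epsilon\to0$. ∎

### 3.2. Implementation for real states

Fix a point $z$ interior to a region and a set of regions called *landmarks*.

**Algorithm 2.**

1. Compute $\mathcal I_i$ for every landmark $\mathcal P_i$.
2. Select the landmark whose nonempty interval lies farthest to the right. If there is none, select the region of $z$.
3. Run Algorithm 1 from the selected region.

**Theorem 1.** *Under Assumption 1, the landmarks can be chosen so that Algorithm 2 locates every $x\in\mathcal X_f$ in*

$$
O\Big(n^{3/2}\sqrt{q\,\omega\,N_{\mathcal P}\log(nN_{\mathcal P})}\Big)
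$$

*operations. It stores the descriptor data and $O(n+N_{\mathcal P})$ further words. The implied constants are absolute.*

*Proof.* For each $g$ among the $g_{ij}$, write $g(z_\epsilon)=\sum_{k=0}^n\gamma_k(g)\epsilon^k$. The path is determined by the signs of all $g(x)$ and all $\gamma_k(g)\tilde g(x)-\gamma_k(\tilde g)g(x)$. These are $M\le(n+2)N_{\mathcal P}^4$ affine functions of $x$, so they have at most $(2M+1)^n$ sign vectors. Put $\Lambda=n\ln(2M+1)$.

For every path with at least $t$ regions, form the set of its last $t$ regions. There are at most $e^\Lambda$ such sets. In any subfamily, some region belongs to a fraction at least $t/N_{\mathcal P}$ of the sets. Greedy selection therefore gives at most $1+\Lambda N_{\mathcal P}/t$ landmarks that meet all of them.

The walk then visits at most $t$ regions, and the total cost is $O(nq(1+\Lambda N_{\mathcal P}/t)+n\omega t)$. Take $t=\lceil\sqrt{q\Lambda N_{\mathcal P}/\omega}\rceil$ and use $q\le\omega\le qN_{\mathcal P}$. ∎

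### 3.3. Implementation for $b$-bit states

Suppose now that each coordinate of the state is a $b$-bit fixed-point number. After an affine change of coordinates, the states to be located form the set

$$
\mathcal X_b=\mathcal X_f\cap\{0,1,\dots,2^b-1\}^n,
$$

which we take to be nonempty. The data of (1) remain arbitrary real numbers.

**Theorem 2.** *Let Assumption 1 hold and let $b,t\ge1$ be integers. There is an index of*

$$
2^{O(n^2)}\big(1+b^{n+1}N_{\mathcal S}/t\big)
$$

*words that finds a region containing any given $x\in\mathcal X_b$ in $O(n^2b)$ operations, followed by a walk through at most $t$ regions. For $t=1$ there is no walk, and the descriptor data are not needed.*

The index is built from a function with the following properties.

**Definition 2.** A *gap function* is a map $\phi:\mathcal X_f\times\mathbb R^n\to[0,\infty)$ such that

- (a) $\phi(x,\cdot)$ is even and convex;
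- (b) $\phi(x,h)=0$ if $x+h$ and $x-h$ lie in a common region;
- (c) $x+h\in\mathcal P_i$ if $x\in\operatorname{int}\mathcal P_i$ and $\phi(x,h)=0$;
- (d) $\phi(x+h/2,\,\tilde h/2)\le\frac94\max\{\phi(x,h),\phi(x,\tilde h)\}$ whenever $x$ and $x+h/2$ lie in $\mathcal X_f$.

We first construct the index from a gap function and bound its size. We then obtain a gap function from the optimality conditions.

#### 3.3.1. Building the index

We begin by moving the grid off the boundaries. Choose $x^\circ\in\operatorname{int}\mathcal X_f$ outside all facet hyperplanes of the simplices, and let $\psi(x)=(1-\eta)x+\eta x^\circ$. For small $\eta>0$ and every $x\in\mathcal X_b$, the point $\psi(x)$ is feasible and lies on none of these hyperplanes. It is on the same side as $x$ of each one that misses $x$. So $\psi(x)$ is interior to a simplex, and that simplex contains $x$.

It therefore suffices to locate $\psi(x)$. Substituting $\psi(x)$ for $x$ preserves the form of (1). Until the end of the proof of Theorem 2, the regions, simplices, and $\mathcal X_f$ are those of the substituted problem, while $\mathcal X_b$ is unchanged. Every point of $\mathcal X_b$ is now interior to a simplex.

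Let $\phi$ be a gap function and let $\mathcal Q=[1-2^b,2^b-1]^n$. For $x\in\mathcal X_f$ and $\mu\ge0$, define

$$
\mathcal B(x,\mu)=\{h:\phi(x,h)\le\mu\},\qquad\mathcal E(x,\mu)=\tfrac1{100}\mathcal B(x,\mu)\cap\mathcal Q.
$$

These sets are convex, symmetric, and nondecreasing in $\mu$. Since $\phi(x,0)=0$, convexity gives $\mathcal E(x,\mu)\subseteq2\mathcal E(x,\mu/2)$. The next lemma is the counterpart of the overlap property of Macbeath regions [11].

**Lemma 4.** *If $x,x'\in\mathcal X_f$ and $x'-x\in10\,\mathcal E(x,\mu)$, then $\mathcal E(x,\mu)\subseteq5\mathcal E(x',\mu)$ and $\mathcal E(x',\mu)\subseteq5\mathcal E(x,\mu)$.*

*Proof.* Suppose only that $x'-x\in\frac12\mathcal B(x,\mu)$. For $\tilde h\in\mathcal B(x,\mu)$, property (d) and convexity give $\phi(x',\tilde h/5)\le\frac25\cdot\frac94\mu\le\mu$. Thus $\mathcal B(x,\mu)\subseteq5\mathcal B(x',\mu)$.

Under the hypothesis of the lemma we then have $x-x'\in\frac1{10}\mathcal B(x,\mu)\subseteq\frac12\mathcal B(x',\mu)$, so the same inclusion holds with $x$ and $x'$ exchanged. Both inclusions pass to $\mathcal E$. ∎

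For a bounded symmetric convex set $\mathcal D$ and an integer $\gamma\ge1$, we have

$$
\nu(\gamma\mathcal D)\le(2\gamma)^n\nu(\mathcal D). \tag{5}
$$

Indeed, if two lattice points $u,v\in\gamma\mathcal D$ are congruent modulo $2\gamma$, then $(u-v)/(2\gamma)$ is a lattice point of $\mathcal D$.

For $k=0,\dots,b+1$ and $x\in\mathcal X_b$, put

$$
\theta_k=2^{-nk}\nu(\mathcal Q),\qquad
\mu_k(x)=\min\{\mu\ge0:\nu(\mathcal E(x,\mu))\ge\theta_k\},\qquad
\mathcal E_k(x)=\mathcal E(x,\mu_k(x)).
$$

The minimum exists because it involves only the finitely many values $\phi(x,100h)$ with $h\in\mathcal Q\cap\mathbb Z^n$. Applying (5) to $\mathcal E(x,\mu_k(x)/2)$ gives

$$
\nu(\mathcal E_k(x))\ge\theta_k,\qquad\text{and}\qquad\nu(\mathcal E_k(x))<4^n\theta_k\ \text{ if }\mu_k(x)>0. \tag{6}
$$

For each level $k$, scan $\mathcal X_b$ in order of nonincreasing $\mu_k$. Accept $x$ as a *center* unless $x\in z+\mathcal E_k(z)$ for an earlier center $z$. Each center $z$ defines a *node* $(z,k)$ with *domain*

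$$
\mathcal Y_k(z)=\mathcal X_b\cap\big(z+6\mathcal E_k(z)\big).
$$

Every $x\in\mathcal X_b$ has a center $z$ with $x\in z+\mathcal E_k(z)$ and $\mu_k(z)\ge\mu_k(x)$. By Lemma 4, $\mathcal E_k(x)\subseteq5\mathcal E_k(z)$, and so

$$
\mathcal X_b\cap\big(x+\mathcal E_k(x)\big)\subseteq\mathcal Y_k(z). \tag{7}
$$

Level $0$ has a single node, the *root*, whose domain is $\mathcal X_b$. Since $\theta_{b+1}<1$, all nodes of the last level have $\mu_{b+1}(z)=0$. Whenever $\mu_k(z)=0$, property (c) shows that $\mathcal Y_k(z)$ lies in the region of $z$.

**Lemma 5.** *Let $(z,k)$ be a node with $\mu_k(z)>0$. A table of $2^{O(n^2)}$ words suffices to find, for any $x\in\mathcal Y_k(z)$ and in $O(n^2)$ operations, a node of level $k+1$ whose domain contains $x$.*

*Proof.* Write $\mathcal E=\mathcal E_k(z)$. We claim that for $x,x'\in\mathcal Y_k(z)$,

$$
h:=x'-x\in2^{-7n}\mathcal E\quad\Longrightarrow\quad h\in\mathcal E':=\mathcal E_{k+1}(x). \tag{8}
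$$

If $\mu_{k+1}(x)\ge\mu_k(z)$, Lemma 4 gives $\mathcal E\subseteq5\mathcal E'$, and (8) follows. Otherwise it gives $\mathcal E'\subseteq5\mathcal E$. Suppose in this case that $h\notin\mathcal E'$. Then the sets $2jh+(\mathcal E'\cap\mathbb Z^n)$, $0\le j<2^{7n}$, are pairwise disjoint and lie in $7\mathcal E$. By (5) and (6),

$$
128^n\theta_{k+1}\le\nu(7\mathcal E)<14^n4^n\theta_k=112^n\theta_{k+1}.
$$

This contradiction proves (8).

Let $r$ be the dimension of the span of $\mathcal Y_k(z)-z$. Choose $e_1,\dots,e_r\in\mathcal Y_k(z)-z$ spanning a parallelotope of largest $r$-dimensional volume. By Cramer's rule, each $x\in\mathcal Y_k(z)$ equals $z+\sum_i\alpha_ie_i$ with $|\alpha_i|\le1$.

Divide $[-1,1]^r$ into equal cubical bins, with $2^{11n}$ intervals per coordinate. Since $e_i\in6\mathcal E$, two states in one bin differ by an element of $12n\,2^{-11n}\mathcal E\subseteq2^{-7n}\mathcal E$. By (8) and (7), all states in a bin lie in the domain of a single node of level $k+1$. Store this node for each nonempty bin, together with the map $x\mapsto\alpha$. Evaluating the map and finding the bin by bisection take $O(n^2)$ operations. ∎

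A simplex is *incident* to the node $(z,k)$ if it meets a segment $[z,x]$ with $x\in\mathcal Y_k(z)$. The node is *heavy* if $\mu_k(z)>0$ and more than $t$ simplices are incident to it. The index consists of the root and the tables of the heavy nodes. An entry that points to a node that is not heavy records its center, the region of that center, and whether the domain lies in this region.

**Algorithm 3.**

1. Start at the root.
2. While the current node is heavy, move to the next level by Lemma 5.
3. If the domain of the current node $(z,k)$ lies in the region of $z$, return that region.
4. Otherwise run Algorithm 1 from $z$ to $x$.

In the original coordinates, step 4 walks from $\psi(z)$ to $\psi(x)$.

#### 3.3.2. Counting the heavy nodes

Call $\mathcal W\subseteq\mathcal X_f$ a *cluster* if $w'-w\in\mathcal E(w,0)$ for all $w,w'\in\mathcal W$. We show that a cluster is close to few nodes of each level, and that the relevant points of a simplex form few clusters.

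**Lemma 6.** *For each level $k$, a cluster meets $z+6\mathcal E_k(z)$ for at most $2^{28n}$ centers $z$ with $\mu_k(z)>0$.*

*Proof.* Let $z_1,\dots,z_J$ be these centers in order of acceptance. Choose $w_j\in\mathcal W\cap(z_j+6\mathcal E_k(z_j))$ and fix $w\in\mathcal W$. Put $\mathcal F_j=\mathcal E(w,\mu_k(z_j))$, so that $\mathcal F_1\supseteq\dots\supseteq\mathcal F_J$. Applying Lemma 4 to the pairs $(z_j,w_j)$ and $(w,w_j)$ gives

$$
\mathcal E_k(z_j)\subseteq25\mathcal F_j,\qquad\mathcal F_j\subseteq25\mathcal E_k(z_j).
$$

In particular, $z_j-w\in151\mathcal F_1$.

For $i<j$, the acceptance rule gives $z_j-z_i\notin\mathcal E_k(z_i)$, and hence $z_j-z_i\notin\mathcal F_J/25$. The sets $z_j+\mathcal F_J/50$ are therefore disjoint. Each contains $z_j+\mathcal E_k(z_J)/1250$, so by (5) and (6) it has at least $2500^{-n}\theta_k$ lattice points.

All these sets lie in $z_1+303\mathcal F_1\subseteq z_1+7575\,\mathcal E_k(z_1)$, which has at most $60600^n\theta_k$ lattice points. Thus $J\le(2500\cdot60600)^n<2^{28n}$. ∎

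An *entry point* of a simplex $\sigma$ is the first point of $\sigma$ on a segment directed from $z$ to $x$, where $z,x\in\mathcal X_b$.

**Lemma 7.** *The entry points of each of the $N_{\mathcal S}$ simplices can be partitioned into $(n+1)^{O(n)}b^n$ clusters.*

*Proof.* Let $\ell$ be any real linear form on $\mathbb R^d$ and let $L\ge1$. We claim that the nonzero values of $|\ell|$ on $\mathbb Z^d\cap[-L,L]^d$ lie in at most $d$ intervals $[\alpha,\Gamma\alpha]$, where $\Gamma=d\cdot d!\,L^d$.

List these lattice points by nondecreasing $|\ell|$, and keep each one that is not in the span of its predecessors. A point $v\ne0$ is a combination of the points $v_1,\dots,v_j$ kept no later than $v$. By Cramer's rule the coefficients have modulus at most $d!\,L^d$. Hence $|\ell(v_j)|\le|\ell(v)|\le\Gamma|\ell(v_j)|$, which proves the claim.

Now let $\beta_0,\dots,\beta_n$ be the barycentric coordinate functions of $\sigma$, and let $w$ be its entry point on $[z,x]$. Either $w=z$, or $\beta_a(z)<0=\beta_a(w)$ for some $a$. In the second case,

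$$
\beta_i(w)=\frac{\beta_a(x)\beta_i(z)-\beta_a(z)\beta_i(x)}{\beta_a(x)-\beta_a(z)}.
$$

In each of these $n+2$ cases, $\beta_i(w)$ is a ratio of two fixed linear forms in the integer vector $(1,z)\otimes(1,x)$. Apply the claim with $d=(n+1)^2$ and $L=4^b$. The nonzero values of $\beta_i$ at entry points then lie in at most $(n+2)d^2$ intervals $[\alpha,\Gamma^2\alpha]$. They therefore meet only $(n+1)^{O(1)}b$ of the intervals $[1.01^j,1.01^{j+1})$, $j\in\mathbb Z$.

Put two entry points in the same class if, for every $i$, their $i$th coordinates are both zero or lie in the same one of these intervals. At least one coordinate lies in $[1/(n+1),1]$, a range that meets $O(\log(n+1))$ intervals. Hence there are $(n+1)^{O(n)}b^n$ classes.

If $w$ and $w'$ are in one class, then $|\beta_i(w')-\beta_i(w)|\le\beta_i(w)/100$ for all $i$. So $w\pm100(w'-w)\in\sigma$, and property (b) gives $100(w'-w)\in\mathcal B(w,0)$. Also $w'-w\in\mathcal Q$, because both points lie in $[0,2^b-1]^n$. Each class is thus a cluster. ∎

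#### 3.3.3. Generating a gap function from the optimality conditions

For each vertex of each $\mathcal P_i$, choose a solution of (2) with pattern $\mathcal A_i$. Let $\rho$ be strictly larger than $\mathbf 1^\top\lambda$ for all these solutions. For $x\in\mathbb R^n$, let $\mathcal K(x)$ be the set of $y=(U,s,\lambda,s_0,\lambda_0)$ that satisfy

$$
\begin{gathered}
HU+c+F^\top x+G^\top\lambda=0,\qquad s=W+Sx-GU+s_0\mathbf 1,\\
\lambda_0=\rho-\mathbf 1^\top\lambda,\qquad s,\lambda,s_0,\lambda_0\ge0.
\end{gathered} \tag{9}
$$

These are the primal-dual feasible points of (1) when its constraints are softened with the penalty $\rho s_0$. Their duality gap is $\operatorname{gap}(y)=s^\top\lambda+s_0\lambda_0$.

**Theorem 3.** *Under Assumption 1,*

$$
\phi(x,h)=\min\Big\{\operatorname{gap}\Big(\frac{y^++y^-}2\Big):\ y^+\in\mathcal K(x+h),\ y^-\in\mathcal K(x-h)\Big\} \tag{10}
$$

*is a gap function.*

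*Proof.* The set $\mathcal K(x)$ is nonempty for every $x\in\mathbb R^n$. If $H\succ0$, take $\lambda=0$, solve for $U$, and take $s_0$ large. In the linear case, take one of the chosen multipliers, any $U$, and $s_0$ large. A quadratic function that is bounded below on a nonempty polyhedron attains its infimum [13], so (10) is well defined.

The conditions (9) are jointly linear in $(x,y)$. By taking convex combinations of the vertex solutions, we find for each $x\in\mathcal P_i$ a point

$$
y^*\in\mathcal K(x)\quad\text{with pattern }\mathcal A_i,\quad s_0^*=0,\quad\lambda_0^*>0. \tag{11}
$$

The difference $\Delta y$ of two points of the same set $\mathcal K(x)$ satisfies

$$
\Delta s^\top\Delta\lambda+\Delta s_0\,\Delta\lambda_0=-\Delta U^\top G^\top\Delta\lambda=\Delta U^\top H\Delta U\ge0. \tag{12}
$$

The left side is the leading coefficient of the gap along the segment between the two points. So the gap is convex on $\mathcal K(x)$, as is familiar from monotone complementarity problems [10]. We now verify the four properties.

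(a) Evenness is clear. For fixed $x$, the triples $(h,y^+,y^-)$ in (10) form a polyhedron, and the midpoint of $y^+$ and $y^-$ lies in $\mathcal K(x)$. Hence $\phi(x,\cdot)$ is a partial minimum of a convex function.

(b) If $x\pm h\in\mathcal P_i$, choose $y^\pm$ as in (11). Their midpoint has pattern $\mathcal A_i$ and $s_0=0$, so its gap is zero.

(c) Let the midpoint $y$ of $y^\pm\in\mathcal K(x\pm h)$ have gap zero. Applying (12) to $y$ and the point $y^*$ of (11) gives

$$
s^\top\lambda^*+s_0\lambda_0^*+(s^*)^\top\lambda\le0.
$$

Since $\lambda_0^*>0$, this forces $s_0=0$. Thus $(U,s,\lambda)$ solves (2). By Lemma 1, $s$ vanishes exactly on $\mathcal A_i$, and so $\lambda$ vanishes outside $\mathcal A_i$. A sign-constrained entry that vanishes in $y$ also vanishes in $y^+$. Hence $y^+$ gives a solution of (2) at $x+h$ with pattern $\mathcal A_i$, and $x+h\in\mathcal P_i$.

(d) Let $y^\pm$ and $\tilde y^\pm$ attain $\phi(x,h)$ and $\phi(x,\tilde h)$, and let $y,\tilde y\in\mathcal K(x)$ be their midpoints. Then

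$$
\tfrac12(y^++\tilde y^\pm)\in\mathcal K\big(x+h/2\pm\tilde h/2\big).
$$

In the sign-constrained entries we have $y^+\le2y$. In those entries, the midpoint of the two new points therefore satisfies

$$
0\le\tfrac12(y^++\tilde y)\le\tfrac32\big(\tfrac23y+\tfrac13\tilde y\big).
$$

The gap is nondecreasing in these entries and homogeneous of degree two. Consequently,

$$
\phi(x+h/2,\tilde h/2)\le\tfrac94\operatorname{gap}\big(\tfrac23y+\tfrac13\tilde y\big)\le\tfrac94\max\{\phi(x,h),\phi(x,\tilde h)\},
$$

where the last step uses convexity on $\mathcal K(x)$. ∎

The constant $9/4$ does not depend on the horizon, the number of constraints, or the data.

*Proof of Theorem 2.* Build the index from the gap function (10). Throughout Algorithm 3, the domain of the current node contains $x$. Step 2 is executed at most $b+1$ times and costs $O(n^2b)$ operations in all.

At the final node, either $\mu_k(z)=0$ and step 3 applies, or at most $t$ simplices are incident. In the second case, Lemma 3 bounds the walk by $t$ regions. If $t=1$, the whole domain lies in one simplex, so step 3 applies again.

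If $\sigma$ is incident to $(z,k)$, an entry point of $\sigma$ lies in the convex set $z+6\mathcal E_k(z)$. By Lemmas 6 and 7, the number of incidences between simplices and nodes with $\mu_k(z)>0$ is at most

$$
(b+1)\cdot2^{28n}\cdot(n+1)^{O(n)}b^n\cdot N_{\mathcal S}.
$$

Each heavy node accounts for more than $t$ of these incidences and occupies $2^{O(n^2)}$ words. ∎

### 3.4. Complexity comparison

**Corollary 1.** *Let Assumption 1 hold and let $n$ be fixed. Every $x\in\mathcal X_b$ can be located exactly within each of the following bounds.*

- (a) *$O(b)$ operations and $O(b^{n+1}N_{\mathcal S})$ words.*
- (b) *$O(\omega\,b^{n+1}N_{\mathcal S}/N_{\mathcal P})$ operations, with the descriptor data and $O(N_{\mathcal P})$ further words. For a facet-to-facet partition with at most $p$ facets per region, this is $O(p^{\lfloor n/2\rfloor+1}b^{n+1})$ operations.*
- (c) *$O(b^{n+1})$ operations and $O(N_{\mathcal S})$ words, provided the simplices form a simplicial complex.*

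*Proof.* For (a), take $t=1$. For (b), take $t=\lceil b^{n+1}N_{\mathcal S}/N_{\mathcal P}\rceil$ and use Lemma 3 and (3).

For (c), take $t=b^{n+1}$. Store the facet inequalities, neighbors, and region of each simplex, and record the simplex of each stored center. The proof of Lemma 3 uses only a description of the form (4), so Algorithm 1 can walk through the simplices, with $\omega\le n+1$. It visits only simplices incident to the final node, and there are at most $t$ of them. ∎

The index also serves real states, at a cost that depends on the resolution of the partition.

**Corollary 2.** *Let Assumption 1 hold, and let $\mathcal X_f$ have diameter $R$ and contain a ball of radius $r$. Suppose that $0<\delta\le R$ and that every ball of radius $\delta$ meets at most $t_0$ regions. Then the bounds of Theorem 2 hold for all real $x\in\mathcal X_f$ with $b=O(\log(nR^2/(r\delta)))$, provided the descriptor data are stored and $O(n\omega t_0)$ operations are added.*

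*Proof.* Let $a$ be the center of the inscribed ball and put $\kappa=\delta/(3R)$. Cover $\mathcal X_f$ with a grid of mesh $\kappa r/\sqrt n$, which requires the stated $b$. Choose $\eta$ so small that $\psi$ moves feasible points by at most $\delta/3$.

The ball of radius $\kappa r$ about $(1-\kappa)x+\kappa a$ is feasible. Rounding its center by bisection therefore gives a feasible grid point $\hat x$ in $O(nb)$ operations, and $\|\psi(\hat x)-x\|\le\delta$. Locate $\psi(\hat x)$ by Algorithm 3 and walk from there to $x$. By Lemma 3, this walk visits at most $t_0$ regions. ∎

Table 1 compares the bounds. There $D$ denotes the size of the descriptor data, namely $(n+1)N_{\mathcal P}$ real numbers and at most $N_{\mathcal H}$ signed integers.

**Table 1.** *Worst-case bounds for fixed $n$ and a facet-to-facet partition with at most $p$ facets per region.*

| Method | States | Storage | Operations |
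|---|---|---|---|
| Descriptor search [3] | real | $D$ | $(2n-1)N_{\mathcal P}+N_{\mathcal H}$ |
| Arrangement search [6] | real | $O(N_{\mathcal H}^n)$ | $O(\log N_{\mathcal H})$ |
| Theorem 1 | real | $D+O(N_{\mathcal P})$ | $O(p\sqrt{N_{\mathcal P}\log N_{\mathcal P}})$ |
| Corollary 1(a) | $b$-bit | $O(b^{n+1}N_{\mathcal S})$ | $O(b)$ |
| Corollary 1(b) | $b$-bit | $D+O(N_{\mathcal P})$ | $O(p^{\lfloor n/2\rfloor+1}b^{n+1})$ |

*Remark 3.1.* The coordinates $\alpha_i$ in Lemma 5 are ratios of integer determinants. For $t=1$, the entire search therefore runs on integers of $O(n(b+\log n))$ bits. It returns a correct region even for states on region boundaries, however thin the regions are.

*Remark 3.2.* The off-line construction described above enumerates the grid and solves $2^{O(nb)}$ convex quadratic programs of the form (10). This number is polynomial in $N_{\mathcal S}$ when $n$ is fixed and $b=O(\log N_{\mathcal S})$. We claim no efficient construction for larger $b$.

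## 4. Example

For $x\in[-1,1]^2$, consider

$$
\min_u\ \tfrac12(u_1^2+u_2^2)+(1-x_1)u_1+(1+x_1)u_2\qquad\text{s.t.}\quad u\ge0,\quad u_1+u_2\ge x_2.
$$

The cost is increasing in each of $u_1,u_2\ge0$, so the optimizer satisfies $u_1+u_2=\max\{x_2,0\}$. Minimizing over $u_1-u_2$ gives the four regions in Table 2.

**Table 2.** *Critical regions of the example within $[-1,1]^2$.*

| Region | Description | Optimizer |
|---|---|---|
| $\mathcal P_1$ | $x_2\le0$ | $(0,0)$ |
| $\mathcal P_2$ | $0\le x_2\le-2x_1$ | $(0,x_2)$ |
| $\mathcal P_3$ | $-x_2\le2x_1\le x_2$ | $(x_2/2+x_1,\ x_2/2-x_1)$ |
| $\mathcal P_4$ | $0\le x_2\le2x_1$ | $(x_2,0)$ |

The upper facet of $\mathcal P_1$ is shared with both $\mathcal P_2$ and $\mathcal P_4$, so the partition is not facet-to-facet. The function $u_1^*+2u_2^*$ is a descriptor function.

No descriptor function is convex. After subtracting the affine piece on $\mathcal P_1$, any descriptor function equals $\alpha x_2$ on $\mathcal P_2$ and $\beta x_2$ on $\mathcal P_4$. Along the line $x_2=1$ it is then constant for $x_1\le-\frac12$ and for $x_1\ge\frac12$. Convexity would force $\alpha=\beta$, so the same piece would apply on $\mathcal P_3$, contrary to Definition 1.

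Methods based on a convex lifting therefore cannot use this partition without subdividing it. The problem satisfies Assumption 1, so Theorems 1–3 apply to it directly.

## 5. Conclusion

The duality gap of a multiparametric quadratic program defines neighborhoods adapted to its critical regions, even when the partition has no convex lifting. Under Assumption 1 and in fixed dimension, we obtained the following guarantees.

1. States with $b$-bit coordinates are located exactly in $O(b)$ operations with $O(b^{n+1}N_{\mathcal S})$ words.
2. For facet-to-facet partitions with boundedly many facets per region, storage linear in $N_{\mathcal P}$ suffices for $O(b^{n+1})$ operations on $b$-bit states, and for $O(\sqrt{N_{\mathcal P}\log N_{\mathcal P}})$ operations on real states.

We have not settled whether quadratic costs admit near-linear storage and polylogarithmic time on real states with no precision parameter.
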